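# How Many Linearizations Must a Proof Track? Wait-Free Snapshots, Max Registers, and Counters from Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *tracker*, introduced by Jayanti, Jayanti, Yavuz and Hernandez, proves an implementation linearizable by maintaining a nonempty set of configurations of the atomic object. We ask how large this set must be when both the algorithm and its proof may be chosen freely. We consider deterministic wait-free implementations for $n$ processes from multi-writer read/write registers, with no bound on the number of operations, the values, or the space.

For snapshots, max registers and counters, the known impossibility of strong linearizability gives a lower bound of two when $n\ge3$. We prove that every such snapshot or max register requires $2^{\lfloor (n-1)/4\rfloor}$ configurations, and we give implementations for which $3^{n/3}$ suffice. In contrast, we construct a counter for which two configurations suffice for every $n$.

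## 1 Introduction

Concurrent data structures are hardest to prove correct when the order of past operations depends on steps that have not yet been taken. Jayanti, Jayanti, Yavuz and Hernandez [15] handle this difficulty by carrying several candidate explanations of a run at once. Their *tracker* maintains a set of configurations of the atomic object. An implementation is linearizable exactly when some tracker keeps this set nonempty, and strongly linearizable exactly when some tracker keeps it a singleton.

### 1.1 Understanding the Problem

Completeness guarantees a proof, but does not say how much the proof must remember. For example, the invariant in [15] for a single-scanner snapshot keeps a product of candidate sets, with up to two candidates per component. Could a different algorithm avoid such a product?

Call the largest number of configurations that a tracker holds its *width*. Denysyuk and Woelfel [7] showed that snapshots, max registers and counters have lock-free strongly linearizable implementations from registers, but no wait-free ones for $n\ge3$. Thus wait-freedom raises the optimal width from one to at least two. We determine how far it rises.

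### 1.2 Our Work

Let $w_n(\tau)$ be the least width of any tracker of any deterministic wait-free $n$-process implementation of type $\tau$ from registers.

#### 1.2.1 Our Contributions

1. We prove that exponential width is unavoidable (Theorem 4.1):
$$w_n(\text{snapshot})\ \ge\ w_n(\text{max register})\ \ge\ 2^{\lfloor (n-1)/4\rfloor}.$$
Readers may write and help one another, and no bound on step complexity is assumed.

2. We give a snapshot of width at most $3^{n/3}$ (Theorem 5.1). Hence both optimal widths are $2^{\Theta(n)}$.

3. We prove that $w_n(\text{counter})=2$ for all $n\ge3$ (Theorem 6.1). Objects covered by the same impossibility theorem therefore differ exponentially in the proofs they admit.

The lower bound needs many pending reads whose results are *independently* undecided. Repeating a valency argument does not achieve this, because advancing one reader may settle the results of the others. We instead organize all schedules into a topological space, and show that making one more read undecided costs only a constant number of processes and dimensions.

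## 2 Related Work

Trackers descend from the possibilities of Herlihy and Wing [14] and are closely related to backward simulations [17, 19]. Zhang, Gregersen and Tassarotti [22] recently proved a completeness theorem for logical atomicity using prophecy variables, and embedded trackers in Iris. Wang et al. [21] order linearizable implementations by forward simulation. Our notion of width is analogous to Kuperberg and Majumdar's width of an automaton [16].

Strong linearizability is due to Golab, Higham and Woelfel [11], and corresponds to forward simulation [3]. Impossibility results for it appear in [12, 7, 2]. Dhulipala, Kripner and Žužić [8] also rule out an eventual form of it for queues built from standard primitives of consensus number two. To our knowledge, no earlier work gives a width lower bound that grows with $n$ for the objects studied here.

The closest work is [7]. From it we take the plan of advancing a wait-free reader forever with the help of delayed writes. We also draw on bivalence [9], the topological view of asynchrony [6, 13, 18], timestamps for multi-writer registers [20], and homological $Z$-sets [5]. Our snapshot uses helping in the style of [1], and our counter uses approximate agreement [4] and adopt-commit [10].

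## 3 Model and Definitions

Processes $1,\dots,n$ share atomic multi-writer read/write registers, unbounded in number and size. A *step* is an invocation, a response, or one register access. Implementations are deterministic. An implementation is *wait-free* if no operation takes infinitely many steps in any run.

A *counter* supports Increment and Read. A *max register* supports Write$(v)$ for $v\in\mathbb N$, and a Read that returns the largest value written. A *snapshot* has one component in $\mathbb N$ per process; Update sets the caller's component and Scan returns all components. All initial values are $0$.

An *atomic configuration* gives the state of the object and lists the pending operations. For each of these it records whether the operation has linearized, and with what result.

**Definition 3.1** (tracker [15]). A *tracker* assigns to every finite run $R$ a nonempty set $\mathcal M(R)$ of atomic configurations. The empty run is assigned only the initial configuration. For a step $e$, every member of $\mathcal M(Re)$ arises from a member of $\mathcal M(R)$ by performing $e$, if it is an invocation or response, and then linearizing zero or more pending operations. A response must match the recorded result. The *width* is $\sup_R|\mathcal M(R)|$.

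**Lemma 3.2.** For each finite run of a wait-free implementation that has no pending operations, fix a linearization whose points are placed immediately after steps. Let $\mathcal M(R)$ consist of the configurations that these linearizations reach after $R$, over all such extensions of $R$. Then $\mathcal M$ is a tracker.

*Proof.* Wait-freedom supplies an extension. The linearization that puts a configuration in $\mathcal M(Re)$ also supplies its predecessor in $\mathcal M(R)$. ∎

**Observation 3.3.** $w_n(\text{max register})\le w_n(\text{snapshot})$.

Indeed, a Write can be one Update with the largest value its caller has written, and a Read can return the maximum of one Scan. Taking maxima turns a snapshot tracker into a max register tracker of no larger width.

## 4 The Lower Bound

**Theorem 4.1.** Every tracker of every deterministic wait-free implementation of a max register over $\mathbb N$ from read/write registers has width at least $2^{\lfloor (n-1)/4\rfloor}$.

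Fix such an implementation $\mathcal O$, which we may assume is linearizable. We develop the definitions, state a key lemma, and deduce the theorem from it.

### 4.1 Tagged Runs

We first make writes commute. Each register carries a *tag*, initially $(0,0)$, and tags are ordered lexicographically. A write by $p$ to $X$ becomes two steps.

- In the *tag step*, the scheduler supplies $e\in\mathbb N$. The write receives the tag $(\max(e,g+1),p)$, where $g$ is the first component of $X$'s current tag.
- In the *store step*, the write replaces $X$'s value and tag if its own tag is larger.

A read obtains both tag and value, but the algorithm uses only the value. The scheduler also supplies $e$ at each invocation: $e=0$ selects Read, and $e\ge1$ selects Write$(e)$.

A tagged run translates to a run of $\mathcal O$. Delete the tag steps and the ineffective stores. Just before each effective store, insert all writes to that register that have received a smaller tag and have not yet been performed. Inserted writes are overwritten immediately, so no read changes. The write of an ineffective store has already been inserted, since its tag exceeded the register's when it was assigned. This translation preserves prefixes, invocations and responses.

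From now on, runs of $\mathcal O$ are tagged. A *history* is a process name together with the sequence of that process's steps and their outcomes. It is *idle* if its next step is an invocation. There are countably many histories. A *configuration* consists of one history per process, and determines the register contents.

### 4.2 Questions

Name each operation $\rho$ by its process and sequence number. A *question* is a pair $(\rho,v)$. When $\rho$ completes, the answer is yes if $\rho$ is a Read that returned $v$, and no otherwise.

For a list $q$ of $j$ questions, let $\mathcal T(q)$ be the set of reachable configurations from which all $2^j$ answer vectors can be obtained. It is closed under taking reachable predecessors.

**Lemma 4.2.** Let $q$ consist of $(\rho_1,v_1),\dots,(\rho_a,v_a)$. If a Write larger than every $v_i$ has completed in some configuration of $\mathcal T(q)$, then every tracker has width at least $2^a$.

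*Proof.* Let $R$ reach that configuration. Each $\rho_i$ is pending: it has not completed, and it could not return $v_i$ if it were invoked later.

For each answer vector, choose an extension that realizes it, and trace a tracked configuration back to $\mathcal M(R)$. The state of this ancestor exceeds every $v_i$. So $\rho_i$ answers yes exactly when the ancestor already records the result $v_i$ for it. Different vectors therefore have different ancestors. ∎

### 4.3 The Space of Schedules

Give each history $s$ two coordinates, $d_s\in(1,\infty]$ and $y_s\in\mathbb R$. Let $Q$ be the product of all these spaces. It is separable and completely metrizable.

A point of $Q$ determines timed steps as follows. Each step has a *clearance* $\delta\in[0,\frac12]$. If a step at time $t$ with $\delta>0$ produces history $s$, we say that $s$ is *reached*. The process then takes its next step at time $t+d_s/\delta$, with $e=\max(0,\lfloor y_s\rfloor)$. Empty histories are reached at time $0$ with clearance $\frac12$.

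The clearance of a step with time $t$ and parameter $y$ is the supremum of the $\delta\in[0,\frac12]$ for which $(t-\delta,y-\delta)$ and $(t+\delta,y+\delta)$ would give the same outcome, with the stores held fixed. A step of clearance $0$ is *tied*. This requires an integer $y$ or a simultaneous store. A process stops forever after a tied step, or on reaching a history with $d_s=\infty$.

These rules are well founded, since a clearance looks ahead by at most $\frac12$ and the steps of a process are more than $2$ apart. A *run of $x\in Q$* lists the steps in time order, ordering simultaneous steps arbitrarily and resolving an integer $y$ to either side. Only tied steps can have different outcomes in different runs of $x$.

**Lemma 4.3.** Suppose $x$ has no step at time $T$. Let $F$ be the finite set of histories from which it takes a step before $T$. Then $x$ has a neighborhood, restricting only coordinates of histories reached at $x$, on which:

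(a) the steps before $T$ are taken from the same set $F$, and every run up to $T$ is a run of $x$ up to $T$;

(b) the step times $(t_s)_{s\in F}$ can replace $(d_s)_{s\in F}$ as coordinates.

*Proof.* Outcomes, ordered by tags or by $e$, are monotone in $t$ and $y$. So moving step times and $y$ by at most $\eta$ changes a clearance by at most $2\eta$. Induction along time shows that step times and clearances are continuous at $x$.

Near $x$, an untied step keeps its outcome. A step tied at $x$ has one of its outcomes at $x$ and a very small clearance. This pushes the next step beyond $T$, whatever the next coordinates are, and proves (a).

For (b), the inverse change of coordinates is $d_s=(t_s-t)\delta$, where $t$ and $\delta$ belong to the preceding step. This $\delta$ is a continuous function of that step's $y$ and the times in $F$. ∎

### 4.4 Thin Sets and Arenas

We use singular homology and cohomology with coefficients in $\mathbb Z/2$. All spaces below are separable and completely metrizable.

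A closed set $E\subseteq V$ *has codimension at least $k$* if $H_i(U,U\setminus E)=0$ for all $i<k$ and all open $U\subseteq V$. These are the mod 2 homological $Z_{k-1}$-sets of [5]. A set is *$k$-thin* if countably many such sets cover it.

**Lemma 4.4.**

(a) Thinness can be checked on an open cover.

(b) A closed $k$-thin set has codimension at least $k$.

(c) If $E$ is $k$-thin in $V$, then $E\times Y$ is $k$-thin in $V\times Y$, and $E\times\{0\}$ is $(k+\kappa)$-thin in $V\times\mathbb R^\kappa$. The face $V\times\{\infty\}$ is $k$-thin in $V\times(1,\infty]$ for every $k$.

*Proof.* The triple $(U,U\setminus E',U\setminus E)$ shows that codimension at least $k$ passes to closed subsets $E'\subseteq E$. With excision this gives (a), because open sets are countable unions of closed sets.

For (b), suppose $0\ne z\in H_i(U,U\setminus E)$ with $i<k$. Singular chains are compact, so Zorn's lemma gives a minimal relatively closed $E'\subseteq E\cap U$ for which $z$ is nonzero in $H_i(U,U\setminus E')$. By Baire's theorem, there is an open $O\subseteq U$ such that $E'\cap O$ is nonempty and lies in a set of codimension at least $k$. Then $H_i(O,O\setminus E')=0$. By excision and exactness, $z$ remains nonzero for $E'\setminus O$, contradicting minimality.

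Part (c) follows on product open sets from the Künneth formula, and on all open sets from Mayer–Vietoris and direct limits. ∎

Fix a rational $T\ge0$. Partition the points with no step at $T$ into *cells* according to three data: the set $F$, the order and equalities among its step times, and the integer or open unit interval containing each $y_s$ for $s\in F$. There are countably many cells. Each restricts only finitely many coordinates and *ignores* the rest. The only cell at time $0$ is $Q$.

**Definition 4.5** (arena). An *arena* is a relatively open subset $V$ of
$$\Gamma\cap\{d_s=\infty\text{ for all }s\in Z\},$$
where $\Gamma$ is a cell and $Z$ is a finite set of histories reached throughout $V$. A process is *retired* if it is tied in $\Gamma$ or owns a history in $Z$. The other processes are *live*.

For a history $s$ of a live process, put
$$V_s=\{x\in V: s\text{ is reached and }d_s=\infty\}.$$
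This is an arena with one more retired process.

For a later cell $\Gamma'$, the set $V\cap\Gamma'$ is also an arena. By Lemma 4.3(b), it is locally a linear subspace of $V$, of some finite codimension $\kappa$. At most $\kappa$ further processes retire, since each tied step imposes an independent equation on its own time or its own $y$.

A point of $V$ is *regular* if it lies in no cell of positive codimension and in no further face $d_s=\infty$. At a regular point every live process takes infinitely many steps.

**Definition 4.6** (shadow). The *shadow* $\mathrm{Sh}(\mathcal T)$ consists of the points $x$ with the following property. For some $T$, the part after $T$ of some run of $x$ stays in $\mathcal T$ when executed from some $C\in\mathcal T$. Here $C$ must agree with that run at time $T$ on the registers and on every process that takes a later step.

Thus the private histories of processes that have stopped may be changed.

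### 4.5 Main Theorem

**Lemma 4.7** (key lemma). Suppose $\mathcal O$ has a tracker of width less than $2^a$. Let $q$ have $j\le a$ questions, and let $V$ be an arena with at most $m$ retired processes. If
$$m+3k+4(a-j)\le n+2,$$
then $\mathrm{Sh}(\mathcal T(q))\cap V$ is $k$-thin in $V$.

The proof is in Appendix A.

*Proof of Theorem 4.1.* Let $a=\lfloor(n-1)/4\rfloor$, and suppose some tracker has width less than $2^a$. Apply Lemma 4.7 with $V=Q$, $j=m=0$ and $k=1$. For the empty list, $\mathcal T(q)$ contains all reachable configurations, so its shadow is $Q$. Lemma 4.4(b) now gives $H_0(Q,\varnothing)=0$, which is false. ∎

## 5 A Snapshot of Width at Most $3^{n/3}$

**Theorem 5.1.** There is a deterministic wait-free snapshot from unbounded read/write registers that has a tracker of width at most $3^{n/3}$.

Let $S$ be any wait-free linearizable snapshot from registers [1], whose components hold lists of updates. A scan of $S$ returns a *view*, which we regard as a set of updates. Registers `Ann[p]` start at $0$, and registers `H[p,i]` start at $\bot$.

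```text
Help:
    collect the pairs (q, Ann[q]) with Ann[q] > 0
    V := S.Scan()
    for each collected (q,i): if H[q,i] = ⊥ then H[q,i] := V

Update by p:
    append the update to p's component of S
    U := S.Scan();  Help;  return

i-th Scan by p:
    Ann[p] := i;  V := S.Scan()
    if H[p,i] = ⊥ then H[p,i] := V
    U := H[p,i];  Help;  return the latest values in U
```

*Proof.* The algorithm is clearly wait-free. Call `U` the view of its operation. All views in a run are prefixes of the order in which $S$ linearizes updates. At each moment, let $L$ be the largest view of an operation that has finished Help, with $L$ initially empty.

Whenever $L$ grows, linearize the new updates in the order of $S$. Each has been invoked and has not returned. Linearize a Scan with view $U$ just before the first update outside $U$ is linearized, or when it finishes Help, whichever is earlier. Its view comes from a scan of $S$ begun after its announcement, so $L\subseteq U$ at its invocation. These points are therefore valid, and we apply Lemma 3.2.

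After a given run, two tracked configurations can differ only at pending Scans that have not yet read `U` and can obtain a view strictly smaller than $L$. Consider the $i$-th Scan of such a process $q$. The operation whose view is $L$ must have collected $(q,i)$, since otherwise every possible view for this Scan would contain $L$. Hence `H[q,i]` is already nonempty, and only processes now poised to write it will ever do so.

If $h_q$ other processes are poised there, $q$ has at most $1+h_q$ possible views. (If $q$ is poised too, it overwrites the current content before reading.) Those $h_q$ processes are inside Help, so the groups of size $1+h_q$ are disjoint. Since $g\le3^{g/3}$ for positive integers $g$, the width is at most $\prod_q(1+h_q)\le3^{n/3}$. ∎

## 6 A Counter of Width Two

**Theorem 6.1.** For every $n$, there is a deterministic wait-free counter from unbounded read/write registers that has a tracker of width at most two. Hence $w_n(\text{counter})=2$ for $n\ge3$.

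Width one implies strong linearizability [15], which is impossible for $n\ge3$ [7]. It remains to give the construction.

### 6.1 The Implementation

Incrementers run numbered stages, each of which helps one Read. Fix a sequence $\rho_1,\rho_2,\dots$ that lists every possible Read name infinitely often. Let $j^+$ be the next index after $j$ with the same name.

A *table* gives each Read a *record*: $\mathit{none}$, $A_j$ or $B_j$. A Read will compute a private bound $\ell$, and it values these records as follows:
$$\mathrm{val}_\ell(\mathit{none})=\infty,\qquad \mathrm{val}_\ell(A_j)=j,\qquad \mathrm{val}_\ell(B_j)=\begin{cases}j&\text{if }j\le\ell,\\ j^+&\text{otherwise.}\end{cases}$$

Each stage uses fresh instances of two wait-free read/write protocols.

- *Approximate agreement* [4] returns values within $\frac14$ of one another, each lying between inputs already submitted.
- *Adopt-commit* [10] returns a proposed bit. It commits if only one bit has been proposed so far. If anyone commits a bit, everyone returns that bit.

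The stages also use the following grid.

| row \ column | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| **7** | a\* | a\* | a\* | a\* | a\* | a\* | a | A |
| **6** | n | n | n | b | b | a\* | a | A |
| **5** | n | N | N | B | b | a\* | a | A |
| **4** | n | N | A\* | B | b | a\* | a | A |
| **3** | n | N | A\* | A | a | a | a | A |
| **2** | n | N | A\* | A | A | A | A | A |
| **1** | n | N | A\* | A\* | A\* | A\* | A\* | A\* |
| **0** | n | N | N | N | N | N | N | N |

A square's *letter* is N, A or B, disregarding case. Its *side* is $0$ for lower case and $1$ for upper case. Its *bit* is its side, flipped if the square is starred. Counting corner contact as touching, inspection gives two facts.

**(G1)** A starred square touches only squares of its own side.

**(G2)** Two touching unstarred squares with different letters are either a B and an N in row 5 or 6, or a B and an A in row 3.

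Each process has a persistent private bit $\beta$, initially $0$. Initially `Cnt` is zero, `Req` is $\bot$, all Booleans are false, and `Tab[0,0]` gives every Read the record $\mathit{none}$.

```text
Increment by p:
    Cnt[p] := Cnt[p] + 1;  c := sum of a collect of Cnt
    run, in order, the stages up to c that p has not yet run

Stage k, where ρ = ρ_k:
 1  read Req[ρ];  x := 0 if it is ⊥, 7 if it is less than k, else 4
 2  run approximate agreement on 7β and, separately, on x;
    round the results to the nearest column and row
 3  τ := Tab[k-1, side]
    if τ(ρ) = none and letter ≠ N then τ(ρ) := letter_k
    if letter = B then G[ρ] := true
 4  β := bit;  Tab[k,β] := τ
 5  β := adopt-commit(β)
    read Tab[k,β] if committed, and both Tab[k,0], Tab[k,1] if not
 6  for each ρ' among ρ_1,...,ρ_k and each ℓ = 0,...,k:
        v := the largest val_ℓ of ρ' in the tables just read
        if v ≤ k then Flag[ρ', min(ℓ,v), v] := true
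 7  Done[k] := true

Read ρ:
    Req[ρ] := ∞                                  (announcement)
    ℓ := sum of a collect of Cnt
    if G[ρ] then ℓ := ∞ else Req[ρ] := ℓ         (request)
    for i = 0,1,2,...:
        more := Done[i+1]
        read Flag[ρ, min(ℓ,v), v] for v = i down to 1
        if any was true then return the least such v
        if not more then return i
```

Every table read is present. Column 0 has only side 0 and column 7 has only side 1, so the side used in line 3 is some participant's bit. A failure to commit means that both bits were proposed.

### 6.2 The Invariant

Consider the pair of reals obtained by the first process to finish line 2 of stage $k$. The *block* of the stage consists of the squares within $\frac34$ of this pair in each coordinate. Its squares all touch, and it contains every square ever obtained in that stage.

Call the stage *early* if the row coordinate of this pair is below $4$, and *late* if it is above $4$.

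- If stage $k$ is early, it began before $\rho_k$ announced. So that Read has $\ell\ge k$.
- If stage $k$ is late, a request with $\ell<k$ has already been written. So the block of stage $k^+$ lies in row 7.

Let $\mathcal S_0$ contain the initial table with bit $0$. Let $\mathcal S_k$ contain all tables, with their bits, that lines 3–4 can produce from a square of the block and a member of $\mathcal S_{k-1}$ whose bit is that square's side. It contains every table written in stage $k$, and it is determined by the time `Done[k]` is set.

Two records of a Read are *alike at stage $k$* if they are equal or form one of the following pairs, where $j\le k$ is a stage of that Read:

- $\{A_j,B_j\}$, with $j$ early;
- $\{B_j,\mathit{none}\}$, with $j$ late and $k<j^+$;
- $\{B_j,A_{j^+}\}$, with $j$ late and $k\ge j^+$.

These pairs are disjoint, so being alike is an equivalence relation. Alike records have the same *truncated value*: the value for the Read's final $\ell$, replaced by $\infty$ if it exceeds $k$.

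**Lemma 6.2.** Tables of $\mathcal S_k$ with the same bit are alike at every Read. Moreover, all tables of $\mathcal S_k$ are alike at every Read except at most one, called the *owner*.

*Proof.* Use induction on $k$. Call two letters alike if they are equal, are A and B in an early stage, or are N and B in a late stage.

Applying alike letters to alike records gives alike records. This is immediate when both records are $\mathit{none}$, or neither is. For the pair $\{B_j,\mathit{none}\}$ we have $k=j^+$, so both letters are A. Records of other Reads remain alike.

By (G1) and (G2), squares of the block with equal bits have equal sides and alike letters. This proves the first assertion. If the block meets both sides, it has no starred square. All its letters are then alike, and the previous owner serves. If it meets one side, all parent tables are alike, and $\rho_k$ serves as owner. ∎

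The *count* of a run is the largest $k$ for which `Done[k]` is set, or $0$ if there is none. For a Read with final bound $\ell$, call `Flag[ρ,min(ℓ,v),v]` its *flag $v$*. Line 6 sets this flag exactly when $v\le k$ is the largest $\mathrm{val}_\ell$ in the tables read. This holds because all bounds at least $v$ agree on records of index at most $v$.

**Lemma 6.3.** Let $R$ have count $k$. Fix an extension of $R$ and a Read with its final bound. Let $\mathit{lo}\le\mathit{hi}$ be its at most two truncated values in $\mathcal S_k$.

(a) Every flag $v\le k$ ever set has $v=\mathit{lo}$ or $v\ge\mathit{hi}$.

(b) If $\mathit{hi}\le k$, then flag $\mathit{lo}$ or flag $\mathit{hi}$ is set in $R$.

*Proof.* The process that set `Done[k]` establishes (b).

A flag $v\le k$ set in stage $k$ or later is the value of a record already in $\mathcal S_k$. Now suppose flag $v$ is set in a stage $i<k$. By adopt-commit, the tables read represent every bit that enters stage $i+1$. By Lemma 6.2, every table in $\mathcal S_{i+1}$ then has a record of value at most $v$. Such records never change, so $\mathit{hi}\le v$. ∎

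### 6.3 The Tracker

*Proof of Theorem 6.1.* **Wait-freedom.** Increments clearly finish. A Read that runs forever sees every `Done` bit set. If it made a request, some later stage for it has its block in row 7. Otherwise it saw `G` set, so one of its blocks contains a B. That stage is not late, so by (G2) the block contains no N. In either case the record $\mathit{none}$ disappears. Lemma 6.3(b) eventually supplies a flag, and the Read returns.

**Linearization.** Order the Increments by their writes to `Cnt`, and linearize the $k$-th when `Done[k]` is first set. It has begun by then, and it cannot return earlier.

Suppose a Read returns $v$. The count is at least $v$ at its last register access. The count was at most $v$ at its announcement: this is clear if it returns because `more` is false. Otherwise $v$ is the value of a record issued in a stage $j\le v$ from a square above row 0, so the announcement preceded `Done[j]`. Linearize the Read just before the count passes $v$, or after its last access if that is earlier. Apply Lemma 3.2.

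**Width.** Let $R$ have count $k$. A tracked configuration is determined by $R$ and the *outcomes* of the pending Reads, where all results at least $k$ count as one outcome. We show that the owner has at most two possible outcomes and every other Read has one.

First fix the Read's bound $\ell$. There are two cases.

- *Its current iteration has already found a flag or found `more` false.* It returns in this iteration. If flag $\mathit{hi}$ is still to be read, Lemma 6.3 shows that the result is $\mathit{lo}$ or $\mathit{hi}$. Otherwise only a flag $\mathit{lo}<\mathit{hi}$ can change the result determined by what it has read so far.
- *Otherwise,* it continues until it finds a flag or reaches iteration $k$. By Lemma 6.3, its result is $\mathit{lo}$ or $\mathit{hi}$ when $\mathit{hi}\le k$. When $\mathit{hi}=\infty$, its result is $\mathit{lo}$ or at least $k$.

Each case gives at most two outcomes, and only one if $\mathit{lo}=\mathit{hi}$.

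It remains to consider a Read whose bound is not determined by $R$. Then `G` is neither set nor read, so the Read has no late stage and has not begun its loop. Its bound affects $\mathit{lo}$ and $\mathit{hi}$ only if $\mathcal S_k$ contains a record $B_j$ with $j$ not early.

In that case, block $j$ contains a B, and by (G2) all its squares are B's or are starred. The process that set `Done[j]` did not set `G`, so it obtained a starred square. By (G1) the block has one side. Its parent records are thus all alike, and so all are $\mathit{none}$. Hence all later records are $A_j$ or $B_j$.

Since `G` is unset, every table written in $R$ in stage $k$ has $A_j$. Both records therefore occur in $\mathcal S_k$, and this Read is the owner. Whatever its bound, its outcome is that of $j$ or that of $j^+$. ∎

## 7 Conclusion and Remarks

For deterministic wait-free implementations from registers, the optimal tracker width is $2^{\Theta(n)}$ for snapshots and max registers, and two for counters when $n\ge3$. The lower bound uses the fact that a max register can skip a value (Lemma A.1), which a counter cannot do.

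The base of the exponent lies between $2^{1/4}$ and $3^{1/3}$, and remains open. Our constructions use unbounded space, and the counter's step complexity grows with the number of operations. We do not know whether constant width is compatible with efficiency. Our proofs have not been machine-checked.

## A Proof of the Key Lemma

If the lemma fails, a nonzero cohomology class witnesses the failure. We split this class according to the result of a new Read, and show that a nonzero remainder survives every step of that Read. This contradicts wait-freedom.

### A.1 The Induction

We use downward induction on $j$ and, for fixed $j$, upward induction on $k$. Every set is $0$-thin. So assume
$$m+3(k+1)+4(a-j)\le n+2,$$
put $\mathcal T=\mathcal T(q)$, and aim to prove $(k+1)$-thinness. The inductive hypotheses give the following.

**(I1)** $\mathrm{Sh}(\mathcal T)$ is $k$-thin in arenas with at most $m+3$ retired processes.

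**(I2)** Its irregular points form a $(k+1)$-thin set in arenas with at most $m+2$ retired processes.

**(I3)** Its points in cells of codimension at least two form a $(k+2)$-thin set in arenas with at most $m+1$ retired processes.

**(I4)** If $j<a$ and $q'$ has one more question, then $\mathrm{Sh}(\mathcal T(q'))$ is $(k+2)$-thin with at most $m+1$ retired processes, and $(k+1)$-thin with at most $m+2$.

Here (I1) and (I4) follow by substitution. For (I2), a cell of codimension $\kappa\ge1$ has at most $m+2+\kappa$ retired processes, and
$$m+2+\kappa+3(k+1-\kappa)\le m+3(k+1).$$
The shadow is thus $\max(0,k+1-\kappa)$-thin in the cell. Lemma 4.4(c) handles these cells and the faces. For (I3), argue in the same way from $m+1+\kappa+3(k+2-\kappa)\le m+3(k+1)$, which holds for $\kappa\ge2$.

By (I2), only regular points of the shadow remain. For each of them, take $T$ in Definition 4.6 later than all steps of retired processes. Its cell at $T$ is open in the arena. There are countably many choices of the cell and of $C$, so fix one.

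For a predecessor-closed set $\mathcal U$ of reachable configurations, let $K[\mathcal U]$ consist of the points of this cell of the arena that have a run after $T$ which, executed from $C$, stays in $\mathcal U$. If $x\notin K[\mathcal U]$, König's lemma gives a time by which all its runs have left $\mathcal U$. By Lemma 4.3, the same time works nearby. Thus $K[\mathcal U]$ is closed, and one time works for any compact set outside it.

Put $K=K[\mathcal T]\subseteq\mathrm{Sh}(\mathcal T)$. By (I1), it suffices to show that $H_k(V,V\setminus K)=0$ for every open subset $V$ of this cell of the arena.

### A.2 Skipping a Value

A relative cycle and its boundary are compact. So they have neighborhoods, inside the two spaces of the pair, that restrict only a finite set of coordinates. The other coordinates can be moved freely without changing the homology class. In particular, we may make them all $d_s=\infty$ and $y_s=\frac12$. Call such a cycle *finite*.

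**Lemma A.1.** Let $A$ be an arena with at least $k+1$ live processes, let $E\subseteq A$ be closed, and let $v\ge1$. Suppose $E$ contains no point at which a live process completes Write$(v+1)$ and Write$(v)$ is never invoked. If a relative $k$-cycle $D$ has $y_s<v$ for all idle $s$, then $D=0$ in $H_k(A,A\setminus E)$.

*Proof.* Choose a finite set $F$ of coordinates as above, and choose the neighborhoods so that $y_s<v$ for idle $s\in F$. Move every other $y_s$ to $v+\frac32$.

In the resulting slice, nobody invokes Write$(v)$. By wait-freedom, any process that takes infinitely many steps completes a Write$(v+1)$. So at points of $E$ in the slice, every live process stops. Such points lie in faces $d_s=\infty$, or in cells where all live processes are tied. These cells have codimension at least $k+1$ in the slice. By Lemma 4.4, $D$ vanishes. ∎

If $j=a$, then $n-m\ge k+1$. By Lemma 4.2, $K$ contains no point at which a live process completes a sufficiently large Write. Lemma A.1 kills every finite cycle, which proves this case.

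From now on $j<a$. In particular, $n-m-1\ge k+1$.

### A.3 Classes

A *class* on $A$ is an element of $H^k(A,A\setminus E)$, where $E$ is a closed $k$-thin set called a *carrier*. Equivalently, it is a linear functional on $H_k(A,A\setminus E)$. For closed $E'\subseteq E$, thinness gives an exact sequence
$$0\to H^k(A,A\setminus E')\to H^k(A,A\setminus E)\to H^k(A\setminus E',A\setminus E)\to H^{k+1}(A,A\setminus E').$$
We identify a class with its images under enlargement of the carrier. We use three consequences.

**(C1)** Classes carried by $E$ that agree on the overlaps of an open cover glue uniquely. This follows from Mayer–Vietoris, vanishing in degree $k-1$, and direct limits in homology. Thus each class has a smallest carrier, its *support*.

**(C2)** No nonempty relatively open part of a support is $(k+1)$-thin.

**(C3)** If $E'$ is $(k+2)$-thin, a class on $A\setminus E'$ carried by $E$ extends uniquely to $A$.

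A family of classes with a common carrier is *summable* if only finitely many of them are nonzero on each relative cycle. Its sum is then a class. Summability does not depend on the common carrier, since shrinking the carrier is surjective on $H_k$. Pullbacks commute with these sums.

**Lemma A.2** (stopping a process). Let $A$ be an arena with at most $m+1$ retired processes. Let $Z$ be a set of histories of one live process, whose coordinates $A$ ignores. Let $\pi:A\to A$ set $d_s=\infty$ for all $s\in Z$, and let $S$ be the closed set where no member of $Z$ is reached.

Suppose $\gamma$ is carried by a closed set $L\subseteq\mathrm{Sh}(\mathcal T)$, membership in which is unaffected by coordinates of unreached histories. If $\gamma$ vanishes on $A_s$ for all $s\in Z$, then $\pi^*\gamma$ is a class carried by $L\cap S$. If $\gamma$ also vanishes on $A_{s'}$ for a history $s'$ of another live process, so does $\pi^*\gamma$.

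*Proof.* On $S$, the sets $\pi^{-1}L$ and $L$ agree. The complement of $S$ is covered by the open sets where $s$ is the first member of $Z$ reached. Such a set is $A_s\times(1,\infty]$, and it meets $\pi^{-1}L$ in $(L\cap A_s)\times(1,\infty]$. So $\pi^{-1}L$ is $k$-thin by (I1). The map $\pi$ sends this open set into $A_s$, so $\pi^*\gamma$ vanishes off $S$.

By Lemma 4.3, each point of $S\cap A_{s'}$ has a neighborhood in $A_{s'}$ that ignores the coordinates of $Z$. The same thinness argument applies there, using at most $m+3$ retired processes. On this neighborhood $\pi^*\gamma$ is the pullback of zero. Now use (C1). ∎

Suppose, for a contradiction, that there is a nonzero class $c$ on $V$ carried by $K$. By (C1), we may assume that $V$ restricts only finitely many coordinates. Choose a finite cycle $D$ with $c(D)\ne0$, and a live process $r$.

Let $Z$ consist of all sufficiently long idle histories of $r$, so that $\pi D=D$. By wait-freedom, $r$ stops at every point of $S$. So $K\cap S$ is $(k+1)$-thin by (I2). If $c$ vanished on every $V_s$ with $s\in Z$, Lemma A.2 and (C2) would give $c(D)=\pi^*c(D)=0$.

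Hence $c$ is nonzero on $V_{h_0}$ for some $h_0\in Z$. Let $\rho$ be the next operation of $r$ after $h_0$. A *wall* is an open subset of $V_h$, where $h$ is $h_0$ or an extension of it.

### A.4 Splitting a Class by the Result of a Read

Let $\mathcal T_v$ be the set of reachable configurations that can reach a configuration of $\mathcal T$ in which $(\rho,v)$ has been answered yes. Define $\mathcal T_{\neg v}$ likewise for no. Put $K_v=K[\mathcal T_v]$ and $K_{\neg v}=K[\mathcal T_{\neg v}]$. Then $K_u\subseteq K_{\neg v}$ for $u\ne v$. If $q'$ is $q$ with $(\rho,v)$ appended, then
$$\mathcal T_v\cap\mathcal T_{\neg v}\subseteq\mathcal T(q').$$

At regular points of $V$, the operation $\rho$ completes. Such points are dense in the support of $c$, by (I2) and (C2). So $K_v\cup K_{\neg v}$ carries $c$.

A regular point has a unique run after $T$. Therefore (I2) and (I4) give
$$K_v\cap K_{\neg v}\text{ is }(k+1)\text{-thin in every wall }W\text{ and in every }W_s.\tag{1}$$

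**Lemma A.3.** On every wall there is a unique decomposition $c=c^v+c^{\neg v}$, with carriers $K_v$ and $K_{\neg v}$.

*Proof.* Uniqueness follows from (1) and (C2). By (I3), (I4), (C1) and (C3), it suffices to find a decomposition near each point $x\in K$ of the wall that lies outside $\mathrm{Sh}(\mathcal T(q'))$ and in no cell of codimension at least two.

Choose $T'$, after $r$ has stopped, by which every run of $x$ has left $\mathcal T_v\cap\mathcal T_{\neg v}$. Work in a small neighborhood of $x$ in $V$, where $r$ may resume after $T'$. If the cell of $x$ at $T'$ is open, the configuration at $T'$ is constant. Then one of $K_v,K_{\neg v}$ misses the neighborhood, and we are done.

Otherwise the cell is locally a hyperplane. Its two sides have constant configurations $C_+$ and $C_-$ at $T'$. Neither lies in $\mathcal T_v\cap\mathcal T_{\neg v}$. So we can choose $b_\pm\in\{v,\neg v\}$ such that the opposite answer cannot be obtained from $C_\pm$ within $\mathcal T$.

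Let $N_\pm$ be the closure of the part of the support of $c$ on side $\pm$. Then $N_\pm\subseteq K_{b_\pm}$, and the support is $N_+\cup N_-$. If $b_+=b_-$, we are done.

Suppose $b_+\ne b_-$. By Lemma 4.3 and König's lemma, a point of $N_+\cap N_-$ has a run through $C_+$ and a run through $C_-$, both staying in $\mathcal T$. If $\rho$ completed at this point, its steps would be untied, and it would give the same answer in both runs. So $r$ stops there.

The point therefore lies in a face $d_s=\infty$, or in a cell of codimension at least two, since $r$ can be tied only after $T'$. By (I3), $N_+\cap N_-$ is $(k+2)$-thin. Off this set, $c$ splits into parts carried by $N_+$ and $N_-$. Extend them by (C3), and restrict them to the wall. ∎

If Write$(v+1)$ completes before any Write$(v)$ is invoked, with $v\ge1$, then no Read can return $v$. So Lemma A.1 applies to $K_v$ whenever $v$ exceeds the values invoked in $C$. On any finite cycle, $c^v$ thus vanishes for all large $v$. We may define, on each wall,
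$$c^\infty=c-\sum_v c^v.$$
This definition commutes with restriction to open subsets.

On $V_{h_0}$, the operation $\rho$ has not been invoked. So $K_v$ contains no point at which a live process completes a larger Write, and Lemma A.1 gives $c^v=0$ for every $v$. Hence $c^\infty=c\ne0$ there.

On a wall where $\rho$ is a completed Read with result $v$, we have $c^v=c$ and all other $c^u=0$. Hence $c^\infty=0$ there.

### A.5 Advancing the Reader

A *child* of $h$ is a one-step extension of $h$. For $h_0$ we allow only the invocation of a Read.

**Lemma A.4.** Let $U$ be the intersection of $V$ with a cell that is open in $V$, at whose time $r$ has history $h$. Suppose $h$ is $h_0$ or a history within the Read $\rho$. If $c^\infty\ne0$ on $U_h$, then $c^\infty\ne0$ on $U_{h'}$ for some child $h'$.

This lemma completes the proof of Lemma 4.7. Start from $h_0$. At each step, choose a regular point in the support of $c^\infty$, take its cell at a later time, and apply the lemma. Consecutive cells share a point, so their runs from $C$ extend one another. The Read never completes, since $c^\infty$ stays nonzero. We obtain a run in which $\rho$ takes infinitely many steps, contradicting wait-freedom.

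*Proof of Lemma A.4.* Put $W=U_h$ and $\gamma=c^\infty|_W$. Suppose $c^\infty$ vanishes on $U_{h'}$ for every child $h'$. We show that $\gamma=0$.

**Step 1: late deformations preserve $c^\infty$.** Let $W'$ be $W$ or some $W_s$. Suppose that, for every compact $J\subseteq W'$ and every time $t$, the inclusion of $J$ is homotopic in $U$ to a map $\varphi$ into some $U_{h'}$. Suppose also that the homotopy changes no step up to time $t$, and that $\varphi$ changes idle $y$-coordinates only to $\frac12$. We claim that $\gamma$ vanishes on $W'$.

Let $D$ be a finite cycle in $W'$. By Lemma A.1, there is a $\theta$, independent of $\varphi$, such that $c^v(D)=c^v(\varphi D)=0$ for $v>\theta$. Put
$$Y=\bigcup_{v\le\theta}(K_v\cap K_{\neg v}).$$
By (1), $D$ is homologous to a cycle $D_1$ that misses $Y$. Let $J$ contain both cycles and the homology between them.

For large $t$, the homotopy keeps $D_1$ outside $Y$. It also keeps outside $K$ all the chains here that are required to miss $K$. Thus $c(D)=c(\varphi D)$, and $\varphi D$ is homologous to $\varphi D_1$.

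For $v\le\theta$, the sets $K_v$ and $K_{\neg v}$ are disjoint in $U\setminus Y$, so $c$ splits there. By uniqueness, its $K_v$ part restricts to $c^v$ on both walls. Hence
$$c^v(D)=c^v(D_1)=c^v(\varphi D_1)=c^v(\varphi D).$$
It follows that $\gamma(D)=c^\infty(\varphi D)=0$.

**Step 2: steps other than register reads.** Suppose the next step of $r$ is not a register read. Schedule it at one late time $t'$ throughout $J$. For an invocation use $y_h=\frac12$. For a tag step use $y_h=e+\frac12$, where $e$ exceeds the first components of all tags assigned on $J$ before $t'+1$. Such an $e$ exists by compactness and Lemma 4.3.

The step then reaches a single child $h'$ throughout $J$. First adjust $y_h$ and set $d_{h'}=\infty$, and then lower $d_h$ from $\infty$ to the required value. This is a homotopy as in Step 1, so $\gamma=0$.

From now on, the next step of $r$ reads a register $X$.

**Step 3: delayed writes.** Suppose $\gamma(D)\ne0$ for a finite cycle $D$. For each live $p\ne r$, let $Z_p$ consist of the sufficiently long histories of $p$ whose next step is a tag step for $X$. Choose the length threshold so that $U$ ignores all histories that long, and $D$ has $d_s=\infty$ on them.

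We claim that $\gamma$ vanishes on $W_s$ for each $s\in Z_p$. Given a compact $J\subseteq W_s$, schedule $p$'s tag step at a late time $t'$, its store at $t'+3$, and $r$'s read at $t'+4$. Choose $e$ above the first components of all tags assigned on $J$ before $t'+4$.

Any write with a higher tag must be tagged at or after $p$'s store, so it is stored after $t'+5$. Thus $r$ reads $p$'s write with positive clearance, and reaches a single child $h'$. Set $d_{h'}=\infty$ and apply Step 1.

Now apply Lemma A.2 successively to all the $Z_p$, and let $P$ be the composite pullback. Then $P\gamma$ is carried by $K\cap S$, where $S$ is the set on which no history in any $Z_p$ is reached. Also $P\gamma(D)=\gamma(D)\ne0$.

**Step 4: an early read.** Choose a regular point $x$ in the support of $P\gamma$. Choose $t_0$ so late that all live processes other than $r$ have passed the length threshold well before it. Since $x\in S$, all its stores to $X$ also occur well before $t_0$.

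By Lemma 4.3, for a suitable such $t_0$ there is a neighborhood $\Omega$ of $x$ in $W$, ignoring all the $Z_p$, with these properties:

- No step occurs at $t_0$.
- A read by $r$ can be scheduled at $t_0$, and it reaches one fixed child $h'$.
- On $S\cap\Omega$, no store to $X$ occurs after $t_0$.

For $z\in\Omega$ and $t\in[t_0,\infty]$, let $\Phi(z,t)$ schedule $r$'s read at time $t$ and set $d=\infty$ at every child of $h$. This changes no other process's steps. Put $\iota=\Phi(\cdot,t_0)$.

The set of $z$ with $\Phi(z,t)\in K$ for some $t$ is closed, because $[t_0,\infty]$ is compact. It lies in $\mathrm{Sh}(\mathcal T)$, because the shadow allows the final history of $r$ to be changed. So it is $k$-thin. With this set as carrier, the homotopy $\Phi$ gives $\iota^*c=c$ on $\Omega$.

Since $c^\infty$ vanishes on $U_{h'}$, we obtain
$$c=\sum_v\iota^*c^v\quad\text{on }\Omega.\tag{2}$$

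Put $K'_v=\iota^{-1}K_v$ and $K'_{\neg v}=\iota^{-1}K_{\neg v}$. Statement (1) holds for these sets on $\Omega$ and each $\Omega_s$, by the same argument. On $S$, the read could be performed at any later time with the same outcome. Since $\mathcal T_v$ is closed under predecessors,
$$K'_v\cap S\subseteq K_v.\tag{3}$$

**Step 5: comparing the two splittings.** For any $u$ and $v$, the class $c$ splits uniquely on $\Omega$ into four parts, carried by the intersections of $K_u$ or $K_{\neg u}$ with $K'_v$ or $K'_{\neg v}$.

To see this, apply the local argument of Lemma A.3 at a point $z$ for $u$, and at $\iota(z)$ for $v$. Outside a $(k+2)$-thin set, each application either leaves $c$ whole or splits it between the two sides of the same hyperplane. That splitting does not depend on the question. So the two applications have a common refinement, which glues and extends as before.

Write $c^{u,v}$ for the part carried by $K_u\cap K'_v$, and $c^{\neg u,v}$ for the part carried by $K_{\neg u}\cap K'_v$. Uniqueness gives $\iota^*c^v=c^{u,v}+c^{\neg u,v}$. By Lemma A.1, the family $(c^{u,v})_{u,v}$ is summable. Substituting in (2) and using uniqueness again gives $c^u=\sum_v c^{u,v}$. Therefore
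$$\gamma=\sum_v\gamma_v,\qquad\text{where }\gamma_v=c^{\neg v,v}-\sum_{u\ne v}c^{u,v}.$$

The class $\gamma_v$ is carried by $K_{\neg v}\cap K'_v$, and $\gamma-\gamma_v$ is carried by $K'_{\neg v}$. On $\Omega_s$ with $s\in Z_p$, we have $\gamma=0$ by Step 3. There $\gamma_v$ is carried by the $(k+1)$-thin set $K'_v\cap K'_{\neg v}$, so it vanishes too.

Lemma A.2 therefore applies to $\gamma_v$. By (3), $P\gamma_v$ is carried by
$$K_{\neg v}\cap K'_v\cap S\ \subseteq\ K_{\neg v}\cap K_v.$$
By (1) and (C2), $P\gamma_v=0$. Summing over $v$ gives $P\gamma=0$ on $\Omega$, although $x\in\Omega$ lies in its support. This contradiction proves Lemma A.4, and with it Lemma 4.7. ∎
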